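# Product Nodes Need Θ(N log log N) Samples to Learn Parities from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A single product node represents any parity of $N$ bits, and sparse Bernoulli inputs make its expected gradient informative. We ask how large a fixed training set must be before the empirical squared loss has no stationary point in $[0,1]^N$ other than the target, when the density of each input may be chosen freely. The answer is $\Theta(N\log\log N)$. If the densities are log-uniform between $1/N$ and $(\log N)/N$, this many samples suffice, and projected gradient descent identifies the parity from every initialization in $O(\log^5N)$ steps. Below a smaller multiple of $N\log\log N$, every sequence of densities leaves a wrong local minimum, although $O(N)$ samples can already determine the target. The best single density needs $\Theta(N\log N/\log\log N)$ samples. After a rescaling of the labels, $O(N\log\log N)$ samples also suffice under any constant label noise rate below $1/2$.

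## 1 Introduction

Parity functions are a standard example of a target that is easy to represent and hard to learn by gradient descent. Larue et al. (2026) address this difficulty with a product node, which has one weight per input bit, trained on Bernoulli inputs of density $p_e=1/N$. They show that the loss is convex on one-hot inputs and that the product node is non-convex in general. For Bernoulli inputs, they analyze the gradient averaged over the data and over a Gaussian population of weights.

This leaves open what the loss looks like on an actual training set. A finite dataset may determine the parity and still contain traps for gradient descent. We ask **how many samples remove all traps, and which input densities do so fastest**.

### 1.1 Related Work

Biased inputs are known to help gradient methods learn parities (Malach et al., 2021; Cornacchia & Mossel, 2023). Abbe et al. (2023) learn parities of constant degree in $\tilde O(N)$ steps with a curriculum. For noisy parities of arbitrary degree, Medvedev et al. (2026) use $\tilde O(N^9)$ samples with layerwise SGD on a ReLU network, and $O(N^2\log N)$ with a dedicated algorithm. These gradient analyses follow a trajectory from a prescribed initialization.

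From a landscape perspective, Furman et al. (2026) treat the population loss of tree tensor networks, which can represent parities. Local minima of discrete energies have been studied for XOR equations (Kaski, 2006) and planted 3-SAT (Bulatov & Skvortsov, 2008). Sarao Mannelli et al. (2019) study how low-order observations remove the spurious minima of a spiked tensor model. Our upper bound follows the usual strategy of proving uniform convergence of gradients (Mei et al., 2018) and a one-point inequality toward the target (Candès et al., 2015). We know of no earlier result giving the sample threshold of such a landscape when the input densities are optimized.

Mixing equations of many sizes is the idea behind LT codes (Luby, 2002). Their peeling decoder, like Gaussian elimination, learns a noiseless parity from $O(N)$ suitable samples. Our threshold concerns the geometry of the loss, and we show that it is strictly larger.

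### 1.2 Our Work

We call the loss *benign* when the target is its only stationary point. We determine the order of the smallest sample size that makes it benign with high probability.

| Input densities | Samples for a benign loss |
|---|---|
| $p_e=1/N$ | $\Theta(N\log N)$ |
| best single density | $\Theta(N\log N/\log\log N)$ |
| best sequence of densities | $\Theta(N\log\log N)$ |

The last line has a simple interpretation. A sample with $\lambda$ active bits gives a useful gradient only when the average weight error is $O(1/\lambda)$. Leaving a poor initialization calls for $\lambda\approx1$, while covering every variable with about $N$ samples calls for $\lambda\approx\log N$. About $\log\log N$ scales lie in between, and a scale with too few samples can be fitted by a wrong parity.

### 1.3 Plan of the Paper & Contributions

**Section 2** defines the problem. **Section 3** presents the upper bound, the comparison with a single density, and the extension to noise. **Section 4** presents the lower bound. Complete proofs are in the appendices. The results are asymptotic, and we have not optimized constants.

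**Main Contribution:** We prove matching upper and lower bounds of order $N\log\log N$ for a benign loss. The lower bound holds for every sequence of input densities in $[0,1/2]$.

## 2 Problem Formulation

The XOR node and its empirical risk are
$$f(w;x)=\frac12\Big(1-\prod_{i=1}^N(1-2w_ix_i)\Big),\qquad \hat\ell(w)=\frac1M\sum_{m=1}^M\big(f(w;x_m)-y_m\big)^2 .$$
Labels are $y_m=f(w^{\rm true};x_m)$ for an arbitrary $w^{\rm true}\in\{0,1\}^N$. Sample $m$ has a **density** $p_m\in[0,1/2]$. Given the densities, the bits $x_{m,i}\sim B(p_m)$ are independent.

Weights are kept in $[0,1]^N$, as in the multiplication unit of Madsen & Johansen (2020). With $\Pi$ the projection on this cube, gradient descent is
$$w[k+1]=\Pi\big(w[k]-\alpha\nabla\hat\ell(w[k])\big).$$
A point $w$ is **stationary** if $\langle\nabla\hat\ell(w),w'-w\rangle\ge0$ for all $w'$ in the cube. Stationary points are the fixed points of the iteration, and they include all local minimizers. Convergence to the target from every initialization therefore requires a benign loss.

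We write w.h.p. for "with probability tending to one as $N\to\infty$".

## 3 Learning Parities under Multi-Scale Sparsity

### 3.1 A Benign Loss

Under **log-uniform sparsity**, the numbers $\log(Np_m)$ are independent and uniform on $[0,\log\log N]$.

**Theorem 3.1 (Benign Loss).** *There are absolute constants $C_0,c_1,c_2>0$ with the following property. Fix $C\ge C_0$ and draw $M=CN\log\log N$ samples under log-uniform sparsity. W.h.p., for all $w\in[0,1]^N$,*
$$\langle\nabla\hat\ell(w),\,w-w^{\rm true}\rangle\ \ge\ \frac{c_1}{N\log\log N}\,\|w-w^{\rm true}\|^2 .$$
*Moreover, with $\alpha=c_2N\log\log N/\log^4N$, every initialization in the cube satisfies*
$$\|w[k]-w^{\rm true}\|^2\le N\big(1-c_1c_2/\log^4N\big)^k .$$

Rounding the weights thus identifies the parity after $O(\log^5N)$ steps. The proof treats two regions.

**Far from the target**, the expected gradient points the right way at every scale. The product suppresses samples that are much denser than the current scale. As a result, fluctuations can be controlled over the whole cube with $O(N)$ samples per scale.

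**Near the target**, the correlation of the gradient with the error is at least a positive quadratic form minus a cubic cross term. A spectral bound shows that the cross term is smaller.

### 3.2 Comparison with a Single Density

**Proposition 3.2 (Single Density).** *Let all densities equal $p_e$.*

1. *If $1\le Np_e\le\frac15\log\log N$ and $M=C(\log N)/p_e$ for a large constant $C$, the loss is benign w.h.p.*
2. *If $M\le(\log N)/(2p_e)$, or if $M\le N\log N/(5\log\log N)$, then w.h.p. it is not benign.*

### 3.3 Label Noise

**Theorem 3.3 (Noisy Parities).** *Flip each label independently with probability $\eta<1/2$. Fix $\beta\ge2/(1-2\eta)$ and replace each observed label $y$ by $\frac12+\beta(y-\frac12)$. Under log-uniform sparsity with $M=CN\log\log N$ and fixed $C\ge C_0(\beta)$, the loss is benign w.h.p. With a suitable learning rate, gradient descent then reaches $w^{\rm true}$ exactly, from every initialization, in $O_\beta(N\log^2N\log\log N)$ steps.*

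## 4 Spurious Minima under Arbitrary Sparsity

### 4.1 The Lower Bound

**Theorem 4.1 (Wrong Local Minima).** *There is an absolute constant $c_0>0$ with the following property. If $M\le c_0N\log\log N$, then w.h.p., uniformly over $p_1,\dots,p_M\in[0,1/2]$, the loss has a local minimizer $w$ with $|w_i-w_i^{\rm true}|>1/2$ for some $i$.*

Random densities are covered by conditioning. When the samples determine the parity, this minimizer has positive loss.

The proof starts from a wrong parity that fits a chosen set of dense samples. It then distinguishes three cases.

**Many dense samples.** Some range of densities is underpopulated. The samples just above this gap form a barrier around the wrong parity.

**Few dense samples, with a heavy tail.** The wrong parity fits all dense samples, and the tail forms the barrier.

**Few dense samples, with a thin tail.** We construct the minimizer directly. A small set of variables is pushed slightly inside the cube by violated sparse samples. This creates small residuals in the dense samples, and these residuals hold the wrong weights against the boundary.

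### 4.2 Comparison with a Chosen Initialization

The *peeling decoder* repeatedly finds a sample with exactly one undetermined variable and determines that variable.

**Proposition 4.2 (Descent from the Center).** *From $w[0]=(\frac12,\dots,\frac12)$, gradient descent with any $\alpha>0$ converges. The limit equals $w^{\rm true}$ on the variables determined by peeling, and $\frac12$ elsewhere. If $M=32N$ and the $Np_m$ are independent with probability density proportional to $\lambda^{-2}$ on $[\frac14,\frac N2]$, the limit is $w^{\rm true}$ w.h.p.*

This law has the tail of Luby's soliton distribution. Its samples determine the target, so Theorem 4.1 does not reflect a lack of information.

## 5 Conclusion

For the product node, learning from a chosen initialization takes $\Theta(N)$ Bernoulli samples, while learning from every initialization takes $\Theta(N\log\log N)$. No single density attains the second rate, but log-uniform sparsity does. Sharp constants, and the corresponding threshold for unconstrained weights, remain open.

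## Appendix Guide

**Appendix A** fixes notation. **Appendices B and C** prove Theorems 3.1 and 4.1, and can be read independently. **Appendix D** proves the remaining statements.

## A Notations

Set $K=\log N$ and $\lambda_m=Np_m$. We ignore integer rounding of $M$. Let $S_m$ be the support of $x_m$, and let $X$ be the $M\times N$ data matrix. The *degree* of a variable in a set of samples is the number of those samples containing it. Products of vectors are entrywise, $v(S)=\sum_{i\in S}v_i$, and $a(z)=\frac1N\sum_i(1-z_i)$.

We use the coordinates
$$u_i=(1-2w_i)(1-2w_i^{\rm true})\in[-1,1],\qquad v_i=1-u_i=2|w_i-w_i^{\rm true}| .$$
The target is $u=\mathbf 1$. Let $P_m(u)=\prod_{i\in S_m}u_i$, and let $P_{m,i}$ be the same product without the factor $i$. Then
$$L(u):=2M\hat\ell(w)=\frac12\sum_m\big(t_m-P_m(u)\big)^2 ,$$
where $t_m=1$ without noise. In Theorem 3.3, the $t_m\in\{\pm\beta\}$ are i.i.d., independent of the inputs, with mean at least $2$. Learning rate $\alpha$ for $\hat\ell$ corresponds to step size $\gamma=2\alpha/M$ for $L$.

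For $z,z'\in[-1,1]^N$ and a given density $p_m$,
$$|P_m(z)-P_m(z')|\le\sum_{i\in S_m}|z_i-z_i'|,\qquad \mathbb E P_m(z)=\prod_i\big(1-p_m(1-z_i)\big)\in\big[0,e^{-\lambda_ma(z)}\big].\tag{1}$$

## B Analysis under Log-Uniform Sparsity

Here $M=CN\log K$, so that $\sum_m\mathbb E\,\varphi(\lambda_m)=CN\int_1^K\varphi(\lambda)\,d\lambda/\lambda$ for any function $\varphi$. Define $Y_m(z,q)=\sum_{i\in S_m}q_iP_{m,i}(z)$. We bound from below
$$T(u):=\langle\nabla L(u),u-\mathbf 1\rangle=\sum_m\big(t_m-P_m(u)\big)Y_m(u,v)=\sum_m\big[t_mY_m(u,v)-Y_m(u^2,uv)\big].\tag{2}$$

### B.1 Far from the Target

In this subsection the $t_m$ are i.i.d. and independent of the inputs, with $|t_m|\le\beta$ and $\mathbb Et_m\ge1$.

**Proposition B.1 (Uniform Concentration).** *Let $R(z)=\max\{\sum_i(1-|z_i|),\,N/K\}$. W.h.p., for all $z,q\in[-1,1]^N$ with $\|q\|_1\le R(z)$,*
$$\Big|\sum_m\big(t_mY_m(z,q)-\mathbb E\,t_mY_m(z,q)\big)\Big|=O(\beta\sqrt C\,N).$$

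*Proof.* **Discrete points.** First take $z,q\in\{-1,0,1\}^N$ with $\|q\|_1\le4R(z)$. Let $Z$ be the zero set of $z$ and put $s=R(z)/N$. Then:

- $|Y_m|\le|S_m\cap\operatorname{supp}q|$ if $S_m$ misses $Z$;
- $|Y_m|\le1$ if $S_m$ meets $Z$ once;
- $Y_m=0$ otherwise.

Given the density $p=\lambda/N$, we have $(1-p)^{|Z|}\le e^{1-\lambda s}$, because either $|Z|=sN$ or $\lambda s\le1$. Hence
$$\mathbb E\big[(9/8)^{|Y_m|}-1\,\big|\,\lambda\big]\le(1-p)^{|Z|}(e^{\lambda s/2}-1)+p|Z|(1-p)^{|Z|-1}=O(\lambda s\,e^{-\lambda s/2}).$$
Integrating against $CN\,d\lambda/\lambda$ gives $O(CN)$, uniformly in $s$. Thus $\sum_m\mathbb E|t_mY_m|^k\le k!\,(9\beta)^k\,O(CN)$ for all $k\ge2$. By Bernstein's inequality, the deviation is $O(\beta\sqrt CN)$ with probability at least $1-2e^{-3N}$. A union bound over at most $9^N$ pairs covers all discrete points.

**General points.** Round each coordinate of $z$ and $q$ independently to its sign or to $0$, preserving its mean. The deviation is affine in each coordinate, so it equals its average over the rounded pair $(\hat z,\hat q)$. By Chernoff bounds, $R(\hat z)\ge R(z)/2$ and $\|\hat q\|_1\le2R(z)$, except with probability $e^{-\Omega(N/K)}$. The deviation never exceeds $2\beta MN$, so the exceptional roundings contribute $o(1)$. ∎

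**Proposition B.2 (Far Region).** *For $\kappa\in(0,1]$ there is $c(\kappa)>0$ such that, for $C\ge C_0(\kappa,\beta)$, w.h.p. $T(u)\ge c(\kappa)CN$ whenever $a(u)\ge\kappa/K$.*

*Proof.* Put $a=a(u)\le2$ and $b=a(u^2)\le\min\{1,2a\}$. The average entry of $uv$ is $b-a$. Independence of the bits gives
$$\mathbb E[Y_m(z,q)\mid\lambda]=\frac\lambda N\Big(\sum_iq_i\Big)e^{-\lambda a(z)}+O(K^3/N).\tag{3}$$
Therefore $\mathbb ET\ge CNG-o(N)$, where
$$G=\int_1^Kg(\lambda)\,d\lambda,\qquad g(\lambda)=ae^{-\lambda a}+(a-b)e^{-\lambda b}.$$
Considering the cases $b\le a$, $a<b\le3a/2$ and $3a/2<b\le2a$ shows that
$$g(\lambda)\ge a\,\phi(\lambda a),\qquad \phi(x)=e^{-x}\min\{\tfrac12,\,1-e^{-x/2}\}.\tag{4}$$

Let $s=\max\{b,1/K\}$ and $\theta=\frac12\min\{1,s/a\}$. We claim that $\theta G\ge c(\kappa)$.

- If $s\ge a/2$, then $\theta G\ge\frac14\int_a^{Ka}\phi$. This is bounded below because $a\le2$ and $Ka\ge\kappa$.
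- If $s<a/2$, then $g(\lambda)\ge\frac a2e^{-\lambda s}$, so $\theta G\ge\frac14(e^{-s}-e^{-Ks})$. This is bounded below for $s\in[1/K,1]$.

Finally, $\|\theta uv\|_1\le\|\theta v\|_1\le sN/2\le R(u)\le R(u^2)$. Proposition B.1 therefore applies to both sums in $\theta T$, the second with $t_m=1$. It gives $\theta T\ge c(\kappa)CN-O(\beta\sqrt CN)$. Take $C$ large and use $\theta\le\frac12$. ∎

### B.2 Near the Target

We use the following special case of Theorem 2.9 of Dumitriu & Zhu (2022).

**Spectral bound.** Fix $\rho\in(0,1]$. Let an $M\times N$ matrix, with $M\ge N$, have independent centered entries bounded by $1$, each of variance at most $(\log M)^{O(1)}/M$. Suppose the variances sum to at most $d$ in every column and at most $\rho d$ in every row, where $d\to\infty$ and $d\le(\log M)^{O(1)}$. Then w.h.p. its norm is at most $(1+\sqrt\rho)\sqrt d+C_\rho\sqrt{\log M}$.

**Proposition B.3 (Near Region).** *Let $t_m=1$ and $N\le M\le NK^2$. Take deterministic densities with $\lambda_m\le\bar\lambda$, where $1\le\bar\lambda\le K$, and with $d:=\sum_mp_m\in[CK/2,2CK]$. There is an absolute $\kappa>0$ such that, for $C$ a large constant, w.h.p. $\|X\|^2=O(\bar\lambda d)$ and*
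$$T(u)\ge\tfrac d2\|v\|^2\quad\text{whenever }a(u)\le\kappa/\bar\lambda .$$

*Proof.* Fix a small $\epsilon>0$ and write $X=\tilde X+p\mathbf 1^T$. For large $C$, Chernoff bounds and the spectral bound give, w.h.p., degrees $d_i\in[(1-\epsilon)d,(1+\epsilon)d]$ and $\|\tilde X\|^2\le(1+\epsilon)d$. Since $\|p\|^2\le d\bar\lambda/N$, the bound on $\|X\|$ follows.

**A deterministic inequality.** For $i\in S_m$, we have $1-P_m=1-P_{m,i}+v_iP_{m,i}$. The contribution of sample $m$ to $T$ is therefore
$$\sum_{i\in S_m}\big[v_i^2P_{m,i}^2+v_iP_{m,i}(1-P_{m,i})\big].$$
By (1), $P_{m,i}^2\ge2P_{m,i}-1\ge1-2v(S_m\setminus i)$. Also $P_{m,i}(1-P_{m,i})\ge-2\sum_{j\in S_m\setminus i}v_j^2$, since the left side is at least $-2$ and is negative only if some $v_j>1$. With $y=v^2$ and $W=X^TX-\operatorname{diag}(d_i)$, we obtain
$$T(u)\ge(1-\epsilon)d\|v\|^2-4\langle y,Wv\rangle.\tag{5}$$

**The cross term.** Put $\delta=\epsilon+\sqrt\kappa$. We have $\|y\|\le2\|v\|$ and $\|y\|_1=\|v\|^2\le2\kappa N/\bar\lambda$, so
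$$\|Xy-\tilde Xy\|=\|p\|\,\|y\|_1\le\sqrt{2\kappa d}\,\|v\|.$$
The entries of $Xv-\tilde Xv$ are at most $\kappa$, and $\|Xy\|_1\le2d\|v\|^2$. Hence
$$\langle Xy,Xv\rangle\le\langle\tilde Xy,\tilde Xv\rangle+O(\delta)\,d\|v\|^2.$$

The matrix $A=(1+\epsilon)dI-\tilde X^T\tilde X$ is positive semidefinite. Since $X$ and $y$ are nonnegative, $\|Xy\|^2\ge(1-\epsilon)d\|y\|^2$. It follows that $\langle y,Ay\rangle=O(\delta)d\|v\|^2$. Cauchy–Schwarz for $A$ then gives $|\langle y,Av\rangle|=O(\sqrt\delta)d\|v\|^2$. Thus
$$\langle y,Wv\rangle\le2\epsilon d\langle y,v\rangle-\langle y,Av\rangle+O(\delta)d\|v\|^2=O(\sqrt\delta)\,d\|v\|^2 .$$
Taking $\epsilon$ and $\kappa$ small in (5) finishes the proof. ∎

### B.3 Closure: Proof of Theorem 3.1

The sum $d$ concentrates around $C(K-1)$. Condition on the densities to apply Proposition B.3 with $\bar\lambda=K$, and apply Proposition B.2 with the same $\kappa$. Since $\|v\|^2\le4N$, we get $T(u)\ge cC\|v\|^2$ on the whole cube. This is the first assertion, with $c_1=2c$.

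By (1), $\|\nabla L(u)\|\le\|X^TXv\|=O(CK^2)\|v\|$. Projection does not increase the distance to $\mathbf 1$, so
$$\|v[k+1]\|^2\le\big(1-2\gamma cC+O(\gamma^2C^2K^4)\big)\|v[k]\|^2 .$$
Here $\gamma=2c_2/(CK^4)$. For small $c_2$, the factor is at most $1-c_1c_2/K^4$. ∎

## C Analysis under Arbitrary Sparsity

We prove Theorem 4.1 by finding a local minimizer of $L$ with a negative coordinate. All estimates are uniform in the densities.

Let $\omega=K^{1/100}$. A sample is **heavy** if $\lambda_m\ge\omega$, and **light** otherwise. Since $M\le\omega N$, the light densities sum to at most $\omega^2$. A vertex $\sigma\in\{\pm1\}^N$ *satisfies* sample $m$ if $P_m(\sigma)=1$, and *violates* it otherwise. Satisfying a sample is a homogeneous linear condition over $\mathbb F_2$.

### C.1 Barriers around a Wrong Parity

For a set $H$ of samples, write $Q_H(u)=\sum_{m\in H}(1-P_m(u))^2$.

**Proposition C.1 (Fluctuations in a Ball).** *Fix $H$ and $1/N\le r=o(1)$. Each of the following holds w.h.p., simultaneously for all $z\in[-1,1]^N$ with $a(z)\le r$.*

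1. *For a fixed vertex $\sigma$: $\ |Q_H(\sigma z)-\mathbb EQ_H(\sigma z)|=O\big(\sqrt{|H|Nr\log(1/r)}\big)$.*
2. *For all vertices $\sigma$: $\ |Q_H(\sigma z)-Q_H(\sigma)|\le Nr\big(8\sum_{m\in H}p_m+O(\log(1/r))\big)$.*

*Proof.* For a vertex $\zeta$ with $j$ negative entries, put $x_\zeta=(3Nr+j)\log(1/r)$. By Hoeffding's inequality, $\sum_{m\in H}P_m(\sigma\zeta)$ is within $\sqrt{2|H|x_\zeta}$ of its mean, except with probability $2e^{-x_\zeta}$. These probabilities sum to $2(1+r)^Nr^{3Nr}=o(1)$.

Now average over a random $\zeta$ with independent entries and mean $z$. Then $\mathbb Ej=Na(z)/2$, and Jensen's inequality bounds the deviation of $\sum_HP_m(\sigma z)$. The same argument applies to $P_m(\sigma z)^2=P_m(z^2)$, since $a(z^2)\le2r$. This proves part 1.

For part 2, let $d_i$ be the degrees in $H$ and put $t=2\sum_Hp_m+2\log(1/r)$. By (1), the difference is at most
$$4\sum_i(1-z_i)d_i\le4tNr+8\sum_i(d_i-t)_+ .$$
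Since $\mathbb E(d_i-t)_+\le\mathbb Ee^{d_i-t}\le r^2$, the last sum is at most $Nr$ with probability at least $1-r$. ∎

**Barrier principle.** Let $E$ be a set of at most $N/4$ samples. A binary subspace of dimension $k$ contains a vector of weight at least $k$. So there is a vertex $\sigma$, depending only on the samples in $E$, that satisfies $E$ and has at least $N/2$ negative entries. Note that $Q_E(\sigma z)=Q_E(z)$.

Suppose that $r=o(1)$ and that some $z_0$ with $a(z_0)<r$ has $L(\sigma z_0)<L(\sigma z)$ whenever $a(z)=r$. Then any minimizer of $L$ over $\{\sigma z:a(z)\le r\}$ is a local minimizer on the cube. It has negative coordinates, because at most $rN$ entries of $z$ are nonpositive.

### C.2 Many Heavy Samples

**Proposition C.2 (A Missing Scale).** *Theorem 4.1 holds when more than $N/4$ samples are heavy.*

*Proof.* **Finding a gap.** Sort $\lambda_1\ge\lambda_2\ge\cdots$, padding with zeros. Put $n=\lfloor N/8\rfloor$ and $B=\lceil M/n\rceil+1$. For $1\le j\le B$, define
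$$\Lambda_j=\max\{\lambda_{jn},\sqrt\omega\},\qquad \rho_j=\sum_{i=1}^Be^{-|\log\Lambda_i-\log\Lambda_j|}\in[1,B].$$
Thus $\Lambda_2\ge\omega$ and $\Lambda_B=\sqrt\omega$. We claim that some $2\le j<B$ satisfies
$$\Lambda_j/\Lambda_{j+1}\ge2^{13}\rho_{j-1}^3\rho_{j+1}.\tag{6}$$

Let $J$ be the set of indices in this range with $\Lambda_j/\Lambda_{j+1}\ge e$. The points $\log\Lambda_{j+1}$, for $j\in J$, are 1-separated. So are the points $\log\Lambda_{j-1}$ for even $j\in J$, and likewise for odd $j\in J$. Over a 1-separated set, the sum of $e^{-|x-x_0|}$ is less than $4$ for any $x_0$. Hence $\sum_{j\in J}(3\rho_{j-1}+\rho_{j+1})\le28B$. If (6) always failed, we would have
$$\tfrac12\log\omega\le\sum_{j=2}^{B-1}\log(\Lambda_j/\Lambda_{j+1})\le10B+28B ,$$
which is false when $c_0$ is small.

**Choosing the ball.** Fix $j$ satisfying (6). Then $\Lambda_i=\lambda_{in}$ for $i\le j$. Set
$$x=2\log(4\rho_{j-1}),\quad q=e^{-x},\quad s=x/\Lambda_{j-1},\quad r=2x/\Lambda_j,\quad z_0=(1-s)\mathbf 1 .$$
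Let $H$ be the first $(j-1)n$ samples, $E$ the next $2n$, and $H'$ the rest. Choose $\sigma$ for $E$ as in the barrier principle.

We have $s<r\le\omega^{-1/3}$ and $q\ge(4B)^{-2}$. So the errors in Proposition C.1(1) are $o(qN)$, and so is $Nr\log(1/r)$. We compare any $z$ having $a(z)=r$ with $z_0$.

**Samples in $E$.** By (1),
$$\mathbb E(1-P_m(z))^2\ge(1-e^{-\lambda_mr})^2,\qquad \mathbb E(1-P_m(z_0))^2\le(1-e^{-\lambda_ms})^2+O(r).$$
The difference of the two squares is nonnegative. For the first $n$ samples of $E$, it is at least $(1-q^2)^2-(1-q)^2\ge q$. Hence $Q_E$ increases by at least $nq-o(qN)$.

**Samples in $H$.** These are independent of $\sigma$, and $a(\sigma z)\ge\frac12$. Each term has mean at least $1-2e^{-\sqrt\omega/2}$ at $\sigma z$, and at most $1+e^{-3\lambda_ms/2}$ at $\sigma z_0$. Moreover,
$$\sum_{m\in H}e^{-3\lambda_ms/2}\le n\sum_{i\le j-1}e^{-\frac32x\Lambda_i/\Lambda_{j-1}}\le nq^{3/2}\rho_{j-1}=nq/4 .$$
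Hence $Q_H$ decreases by at most $nq/4+o(qN)$.

**Samples in $H'$.** Their densities sum to at most $\frac nN\Lambda_{j+1}\rho_{j+1}$. By Proposition C.1(2), (6) and $x\le4\rho_{j-1}$, the change in $Q_{H'}$ is at most
$$32\,xn\rho_{j+1}\Lambda_{j+1}/\Lambda_j+o(qN)\le nq/4+o(qN).$$

The total increase is positive, so the barrier principle applies. ∎

### C.3 Few Heavy Samples with a Heavy Tail

**Proposition C.3 (Barrier from the Tail).** *Theorem 4.1 holds when at most $N/4$ samples are heavy and, for some $k\ge\omega$, the set $E'=\{m:\lambda_m\ge k\}$ has at least $\omega^3(N/k)\log k$ elements.*

*Proof.* Let $E$ be the set of heavy samples, $r=1/k$ and $z_0=\mathbf 1$. Then $Q_E(z_0)=0$. If $a(z)=r$, Proposition C.1(1) gives
$$Q_E(z)\ge Q_{E'}(z)\ge\big((1-e^{-1})^2-o(1)\big)|E'|.$$
By Proposition C.1(2), the light samples change the loss by $O\big((N/k)(\omega^2+\log k)\big)=o(|E'|)$. The barrier principle applies. ∎

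### C.4 Few Heavy Samples with a Thin Tail

**Proposition C.4 (Pinning by Small Residuals).** *Theorem 4.1 holds when at most $N/4$ samples are heavy and $\#\{m:\lambda_m\ge k\}\le\omega^3(N/k)\log k$ for all $k\ge\omega$.*

*Proof.* **Step 1: Reductions.** Let $d$ and $D$ be the sums of the heavy and light densities. If $d<K/2$, each variable is independently absent from all samples with probability at least $4^{-d-D}\ge N^{-0.7}$. If $D<\frac12$, w.h.p. fewer than $N$ samples are nonempty. In either case, w.h.p. some vertex other than $\mathbf 1$ has zero loss. We may therefore assume that $d\ge K/2$ and $D\ge\frac12$.

Integrating the tail hypothesis gives $\frac1N\sum_{\rm heavy}\min\{\lambda_m,k\}\le\omega^3\log^2k$ for $k\ge\omega$. In particular, $d\le K^3$. With $k_*=\exp(K^{0.4})$, the heavy samples with $\lambda_m\le k_*$ contribute at most $K^{0.83}$ to $d$.

We generate the light samples as follows. Put $\mu_m=-\log(1-p_m)$ and $\mu=\sum_{\rm light}\mu_m\in[\frac12,2\omega^2]$. Each variable throws a Poisson$(\mu)$ number of *darts*. Each dart independently hits light sample $m$ with probability $\mu_m/\mu\le4\omega/N$. A variable belongs to the light samples that it hits.

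Fix the parameters
$$F=\omega^9,\qquad g=\lceil\omega^{14}\rceil,\qquad h=d\,\omega^{-15},\qquad \bar\theta=10g/d=o(1).$$

**Step 2: Candidates.** Let $n$ be the least integer such that
$$\Phi(n):=\sum_{\rm heavy}p_m\min\{1,np_m/h\}\ge F .$$
By Step 1, $n\le\lceil hN/k_*\rceil$. Reserve $n$ disjoint groups of $\lceil\exp(K^{0.3})\rceil$ variables each. Their union, the *pool*, has size at most $N/K$.

A variable in group $l$ *qualifies* if it throws exactly $g$ darts and lies in no heavy sample with $p_m>h/l$. There are no such samples for $l=1$. For $l\ge2$ they satisfy $(n-1)p_m/h\ge\frac12$, so their densities sum to at most $2\Phi(n-1)<2F$. A variable thus qualifies with probability at least
$$4^{-2F}e^{-2\omega^2}2^{-g}/g!\ge\exp(-K^{0.2}).$$
W.h.p. every group contains a qualifying variable. Let the set $I_0$ of *candidates* consist of the first one in each group.

Given this selection, the candidates' heavy entries are independent. Candidate $l$ lies in heavy sample $m$ with probability $p_m\mathbf 1\{l\le h/p_m\}$. Hence $\mathbb E|S_m\cap I_0|$ lies between $\frac12\min\{np_m,h\}$ and $\min\{np_m,h\}$. No dart destination has been revealed yet.

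**Step 3: Anchors.** A heavy sample is *quiet* if $|S_m\cap I_0|\le2h$. A candidate $i$ is an *anchor* if its heavy degree lies in $[d/2,2d]$ and
$$\sum_{{\rm heavy}\ m:\ i\in S_m}|S_m\cap I_0\setminus\{i\}|\le d\,\omega^{-5}.\tag{7}$$
Let $I$ be the set of anchors. We claim that w.h.p.
$$\Sigma:=\sum_{m\ \rm quiet}p_m|S_m\cap I|\ge hF/4.\tag{8}$$

The sum $\Sigma_0=\sum_{\rm heavy}p_m|S_m\cap I_0|$ has mean at least $hF/2\to\infty$, and its variance is at most its mean. Now condition on a given candidate $i$ lying in a given heavy sample $m$. Then:

- the heavy degree of $i$ has mean in $[d-2F,d+1]$;
- the number of other candidates in $m$ has mean at most $h$;
- the sum in (7) has mean at most $h+h\Phi(n-1)\le2d\omega^{-6}$.

By the Chernoff and Markov inequalities, $i$ is an anchor and $m$ is quiet with conditional probability $1-o(1)$. So $\mathbb E(\Sigma_0-\Sigma)=o(\mathbb E\Sigma_0)$, and (8) follows.

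**Step 4: Held variables.** For $j$ outside the pool, let $e_{ji}$ count the quiet samples containing both $j$ and the anchor $i$. An anchor is *late* if its group index exceeds $K^{20}$. Call $j$ *held* if:

- (a) $W_j:=\sum_{i\in I}e_{ji}\ge hF/8$;
- (b) $e_{ji}\le1$ for every late anchor $i$;
- (c) its light degree is at most $\omega^3$.

All variables that are neither held nor anchors are *loose*.

Given the heavy entries and dart counts of the pool, $W_j$ has mean $\Sigma$ and variance at most $2h\Sigma$. So (a) fails with probability at most $32/F$. Candidate $l$ shares two heavy samples with $j$ with probability at most $(\sum_{{\rm heavy},\,p_m\le h/l}p_m^2)^2\le(dh/l)^2$. So (b) fails with probability $O(K^{-8})$. Both events are independent of the light degree of $j$, whose mean is at most $\omega^2$.

The Poisson tail controls the variables failing (c), and the pool throws at most $2\omega^2N/K$ darts in expectation. By Markov's inequality, w.h.p. only $o(N)$ light samples contain a loose variable.

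**Step 5: The wrong vertex.** Reveal everything except the destinations of the anchors' darts. Let $\mathcal V$ be the set of vertices that equal $1$ on all anchors and satisfy every heavy sample and every sample containing a loose variable. This is a binary subspace of dimension at least $N/2$. On $\mathcal V$, no value $P_m(\sigma)$ depends on the hidden darts.

If some $\sigma\in\mathcal V\setminus\{\mathbf 1\}$ satisfies all samples, we are done. Otherwise the light samples have rank at least $N/2$ on $\mathcal V$. We can then fix $\sigma\in\mathcal V$ that violates at least $N/2$ of them.

W.h.p. at most $N/4$ samples with $\lambda_m\le1/(10\omega)$ contain a non-anchor variable, since in expectation at most $N/10$ of them are nonempty. The violated samples therefore have total density at least $1/(40\omega)$. Each hidden dart hits one of them with probability at least $1/(80\omega^3)$.

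**Step 6: Loading the anchors.** Reveal the hidden darts. An anchor is *loaded* if at least $\omega^{10}$ of its darts hit violated samples. Anchors fail to be loaded independently, each with probability at most $e^{-\omega^{10}}$. The following hold w.h.p.

- No anchor hits a sample twice, since $4ng^2\omega/N\le\exp(-K^{0.4}/2)$.
- For every anchor, at most $K^{0.7}$ darts of other anchors hit its light samples. Given its own darts, this count is binomial with mean at most $\exp(-K^{0.4}/2)$. So each anchor fails with probability at most $\exp(-K^{1.1}/2)$.
- Every anchor that is not late is loaded.
- Every held $j$ has $\sum_{i\ \rm loaded}e_{ji}\ge hF/16$. Given the previous item, failure requires at least $W_j/2$ unloaded anchors among at most $W_j$ late ones. This has probability at most $2^{W_j}e^{-\omega^{10}W_j/2}\le e^{-d\omega^4/32}\le N^{-2}$.

**Step 7: The local minimizer.** Write $u=\sigma z$ and $\theta=\mathbf 1-z$. Let $z^*$ minimize $L(\sigma z)$ over the box where $\theta_i\in[0,\bar\theta]$ on anchors and $\theta_i=0$ elsewhere. Define the *force*
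$$\mathcal F_i=-\frac{\partial L(\sigma z)}{\partial z_i}=\sum_{m:\ i\in S_m}\big(P_m(\sigma)-P_m(z)\big)P_{m,i}(z).$$
For $z\in(0,1]^N$, a satisfied sample contributes between $0$ and $\theta(S_m)$. A violated sample contributes between $-2$ and $-1+\theta(S_m\setminus i)$.

*Anchors.* By (7), an anchor lies in at least $d/3$ heavy samples with no other anchor. At $\theta_i=\bar\theta$, its force would be at least $d\bar\theta/3-2g>0$. Therefore $\theta_i<\bar\theta$ at $z^*$, and minimality gives $\mathcal F_i\ge0$. For a loaded anchor, (7) and Step 6 now yield
$$0\le\mathcal F_i\le(2d+g)\theta_i+2\bar\theta d\omega^{-5}-\omega^{10}.$$
The middle term is $O(\omega^9)$, so $\theta_i\ge\omega^{10}/(4d)$.

*Held variables.* A quiet sample has $\theta(S_m)\le2h\bar\theta=o(1)$, and hence $P_m(z^*)(1-P_m(z^*))\ge\theta(S_m)/2$. For a held variable $j$,
$$\mathcal F_j\ge\frac12\cdot\frac{hF}{16}\cdot\frac{\omega^{10}}{4d}-2\omega^3=\frac{\omega^4}{128}-2\omega^3>0 .$$
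By continuity, this force remains positive near $z^*$.

*Loose variables.* These lie only in satisfied samples, so their force is nonnegative on $(0,1]^N$.

Take any $z$ in the cube close to $z^*$. Raising its held and loose coordinates to $1$ does not increase the loss, and it produces a point of the box. Hence $L(\sigma z)\ge L(\sigma z^*)$. So $\sigma z^*$ is a local minimizer. It has a negative coordinate because $z^*>0$ and $\sigma\ne\mathbf 1$. ∎

**Closure.** Propositions C.2–C.4 cover every sequence of densities, which proves Theorem 4.1. ∎

## D Proofs of the Complementary Results

### D.1 Descent from the Center (Proposition 4.2)

The center is $u=0$. On $[0,1]^N$, we have $-\partial_iL=\sum_{m:\,i\in S_m}(1-P_m)P_{m,i}\ge0$. The iterates therefore increase to a stationary point.

A zero coordinate becomes positive exactly when it lies in a sample whose other coordinates are all positive. This is the peeling rule. If such a coordinate had a limit below $1$, that sample would push it by an amount bounded away from zero at every step. So the limit is the indicator of the peeled set.

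If peeling stops with $t\ge1$ undetermined variables, no sample contains exactly one of them. Under the stated law, a sample meets a given set of size $t$ exactly once with probability at least
$$\int_{1/4}^{N/(2t)}\frac1{4\lambda^2}\cdot\frac{\lambda t}{2N}\,d\lambda=\frac t{8N}\log\frac{2N}t .$$
With $M=32N$, the failure probability is at most
$$\sum_{t=1}^N\binom Nt\Big(\frac t{2N}\Big)^{4t}\le\sum_{t=1}^N\Big(\frac t{2N}\Big)^{2t}=o(1).\qquad∎$$

### D.2 A Single Density (Proposition 3.2)

Put $\lambda=Np_e$.

**Upper bound.** Proposition B.3, with $\bar\lambda=\lambda$, covers $a(u)\le\kappa/\lambda$. For $a=a(u)\ge\kappa/\lambda$, equations (2)–(4) give
$$\mathbb ET/M\ge\lambda a\,\phi(\lambda a)-O(K^3/N)=\Omega(e^{-2\lambda})=\Omega(K^{-2/5}).$$
On $[-1,1]^{2N}$ we have $|Y_m|\le|S_m|$, and $\mathbb Ee^{|S_m|/\lambda}\le e^2$. Apply Bernstein's inequality at the $4^N$ vertices, and extend to the cube using that $Y_m$ is affine in each coordinate. W.h.p.,
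$$\sup_u|T-\mathbb ET|=O(\lambda\sqrt{MN})=o(MK^{-2/5}).$$
Hence $T(u)>0$ for all $u\ne\mathbf 1$, and no such $u$ is stationary.

**Lower bound.** If $Mp_e\le K/2$, w.h.p. some variable occurs in no sample, and the loss is not benign. In the remaining case, $M\le NK/(5\log K)$ and $\lambda\ge\frac52\log K$.

If peeling determines $n=\lfloor N/2\rfloor$ variables, then some set of $n$ variables contains the supports of $n$ samples. This has probability at most
$$2^N(eM/n)^ne^{-\lambda n/2}\le2^NK^{-n/4}=o(1).$$
So w.h.p. peeling stops early, and Proposition 4.2 gives a stationary point other than the target. ∎

### D.3 Label Noise (Theorem 3.3)

**Landscape.** Proposition B.2 already allows noisy labels. For $a(u)\le\kappa/K$, we use the notation of the proof of Proposition B.3. Write
$$T=T_0+\sum_m(t_m-1)Y_m(u,v),$$
where $T_0\ge0$ is the noiseless value. By (1), $|Y_m(u,v)-v(S_m)|\le\sum_{i\ne j\in S_m}v_iv_j$. For $C\ge C_0(\beta)$, Hoeffding's inequality gives w.h.p. $\sum_{m:\,i\in S_m}(t_m-1)\ge d/2$ for all $i$. Thus
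$$T\ge\tfrac d2\|v\|_1-(\beta+1)\langle v,Wv\rangle .$$

We have $\|Xv\|\le\sqrt{(1+\epsilon)d}\,\|v\|+\sqrt{\kappa d\|v\|_1}$ and $\|v\|^2\le2\|v\|_1$. Therefore
$$\langle v,Wv\rangle\le\|Xv\|^2-(1-\epsilon)d\|v\|^2=O(\epsilon+\sqrt\kappa)\,d\|v\|_1.$$
Choose $\epsilon$ and $\kappa$ small in terms of $\beta$. Together with Proposition B.2, this gives $T(u)\ge cC\|v\|_1$ on the whole cube, with $c=c(\beta)>0$. No point other than the target is stationary, so the target is the global minimizer and the loss is benign.

**Convergence.** The Hessian entries are bounded in absolute value by those of $(\beta+2)X^TX$. Hence $\nabla L$ is $\Gamma$-Lipschitz with $\Gamma=O_\beta(CK^2)$. Take $\gamma=1/\Gamma$, and let $u\mapsto u^+$ be one step. The standard descent and projection inequalities give
$$L(u)-L(u^+)\ge\frac{\|u^+-u\|^2}{2\gamma},\qquad T(u^+)\le\frac2\gamma\|u^+-u\|\,\|\mathbf 1-u^+\|.$$
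Unless $u^+=\mathbf 1$, the second inequality forces $\|u^+-u\|\ge\gamma cC/2$. The loss then drops by at least $\gamma c^2C^2/8$. Since $0\le L\le(\beta+1)^2M/2$, this can happen at most $O_\beta(NK^2\log K)$ times. ∎
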